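\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DiSweep}{\texttt{DiSweep}}
\DeclareMathOperator{\st}{st}

\begin{document}
\title{A Finite-Time Sweep Algorithm for Distributed Mixed Integer
Programming with Private Variables and Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network often have to agree on a decision while each of them
obeys logical conditions, modeled by integer variables of its own. Known
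finite-time constraint exchange methods need all integer variables to be
shared, so that their messages grow with the network. We give a deterministic
algorithm for Mixed Integer Linear Programs with $d$ shared variables and any
number of private ones. The agents are anonymous and the directed graph is
only jointly strongly connected. A state, and a message, consists of $d^2$
real numbers and $3d$ bits. For arbitrary real data and bounded integer
variables, the agents agree after finitely many rounds on the lexicographically
minimal optimal solution, or on the fact that there is none. The result
extends to nonconvex polynomial constraints and, more generally, to
constraints definable in an o-minimal structure, with fewer than $2^{d+1}$
constraints in memory. For compact problems, a message can be reduced to one
point, one constraint and a counter. Finally, we show that no bounded number
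of stored constraints suffices for constraints that are merely smooth.
\end{abstract}

\section{Introduction}
Mixed Integer Linear Programming (MILP) is the usual way to bring logic into
control problems, for instance mode switches in hybrid systems~\cite{BM} or
obstacle avoidance in trajectory planning~\cite{RSHF}. In a network, such a
condition typically belongs to one agent, and so do the integer variables
that express it. Seen from the variables that all agents share, the local
constraint is then a nonconvex set. This paper is about computing a global
optimum under such constraints with a memory that does not depend on the
number of agents.

The related work falls into two groups, centralized and distributed. Among
centralized methods, Gomory's cutting plane algorithm~\cite{Gomory} is finite
when the optimal cost is an integer. Without this hypothesis, split cuts may
never reach the optimal cost~\cite{CKS}. A lexicographic scan solves pure
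integer problems over arbitrary compact sets~\cite{CDDR}. Nonconvex
constraints on real variables can be handled by cylindrical
decomposition~\cite{Collins}. Satisfiability solvers build its cells one at a
time, around a sample point that violates a constraint~\cite{JdM,BK,ADEK}.

Among distributed methods, the constraints consensus algorithm of Notarstefano
and Bullo~\cite{NB} solves, in finite time, problems whose optimum is
determined by a small subset of the constraints, called a basis. Cutting
planes are exchanged in~\cite{BNA} to solve convex and robust programs. Testa,
Rucco and Notarstefano~\cite{TRN17} combine basis exchange with Gomory cuts.
Their main theorem concerns a bounded, feasible MILP in $d$ shared variables
with an integer optimal cost. It states that agents that know a bounding box
and exchange $d$ inequalities per round reach the lexicographically minimal
optimal solution in finite time, on every jointly strongly connected graph.
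The journal version~\cite{TRN20} contains the proof, and treats other costs up
to a tolerance. Chamanbaz et al.~\cite{CNSB} allow convex constraints and
exchange bases whose size is governed by the mixed integer Helly number. The
decomposition and rounding schemes of~\cite{CNN,FPH} return feasible points
with a suboptimality bound.

Our main contribution is to extend the theorem of~\cite{TRN17} to problems
that have no small basis. In the same network model, and with fewer real
numbers per message, the algorithm \DiSweep\ solves MILPs in which every agent
may have any number of private integer and continuous variables
(Theorem~\ref{thm:main}). It needs no hypothesis on feasibility or on the
optimal cost, and no box for the continuous variables. The same algorithm
finds global optima under nonconvex polynomial, exponential or analytic
constraints (Theorem~\ref{thm:tame}). A variant sends a single constraint at a
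time. On the problem of~\cite{TRN17}, it replaces a message of $d(d+1)$ real
numbers by $2d+1$ real numbers and a counter (Theorem~\ref{thm:short}).

The approach differs from those of~\cite{NB,BNA,TRN17,TRN20,CNSB} in that an
agent does not store a relaxation of the problem. It stores the position of a
lexicographic sweep, and one cell on which the exclusions made so far remain
true. Several ingredients are borrowed. Sample points with infinitesimal
coordinates come from quantifier elimination~\cite{LW}, and shrinking one cell
around a sample point comes from~\cite{JdM,BK}. Cells that depend on boundedly
many definable sets appear in~\cite{Basu}. For $d=1$ our rule is the classical
search for an earliest common meeting time~\cite{CM}. What we add is an
invariant that compresses the whole history into one cell and that survives
when competing sweeps are merged by taking a maximum. We know of no earlier
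finite-time algorithm in this model, with memory independent of the network
size, for problems with real data and bases of unbounded size. The gain is in
scope and in message size, not in speed: our round bound is polynomial for
fixed $d$, but doubly exponential in $d$.

Section~\ref{sec:setup} states the problem. Section~\ref{sec:sweep} develops
the sweep, and Section~\ref{sec:dist} describes and analyzes the distributed
algorithm. Section~\ref{sec:ext} treats nonlinear constraints and short
messages. Section~\ref{sec:limits} gives lower bounds, and
Section~\ref{sec:concl} concludes.

\section{Problem set-up}\label{sec:setup}
We study the MILP
\begin{equation}\label{eq:milp}
\begin{split}
\min_{z,u_1,\dots,u_N}\;& c^\top z\\
\text{subj. to }\;& A_i z+E_i u_i\le b_i,\quad i=1,\dots,N,\\
& z\in\Z^{d_Z}\times\R^{d_R},\quad u_i\in\Z^{m_i}\times\R^{r_i},
\end{split}
\end{equation}
with real data. The $d=d_Z+d_R$ entries of $z$ are the \emph{shared}
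variables, and $u_i$ collects the \emph{private} variables of agent $i$. The
\emph{local set} $X_i$ consists of all $z\in\Z^{d_Z}\times\R^{d_R}$ for which
some $u_i$ satisfies the $i$-th block. The problem is thus to minimize
$c^\top z$ over $X:=\bigcap_i X_i$. Its \emph{lex-optimal solution}, if it
exists, is the point of $X$ at which $(c^\top z,z_1,\dots,z_d)$ is
lexicographically smallest.

\begin{assumption}[Semilinear local sets]\label{ass:lin}
Each $X_i$ is described by a Boolean combination of finitely many strict or
weak linear inequalities. At most $n\ge1$ distinct hyperplanes occur in all
these descriptions together.
\end{assumption}

The assumption holds whenever each block bounds the integer entries of $z$ and
$u_i$. Indeed, fixing these entries and projecting out the continuous private
variables writes $X_i$ as a finite union of polyhedra. The problem
of~\cite{TRN17} is the case without private variables,
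\begin{equation}\label{eq:source}
X_i=\{a_i^\top z\le b_i\}\cap[-M,M]^d\cap(\Z^{d_Z}\times\R^{d_R}),
\end{equation}
where we may take $n=N+2d+d_Z(2\lfloor M\rfloor+1)$.

\paragraph*{Notation}
We write $w_{<k}=(w_1,\dots,w_{k-1})$, and $w_{\le k}$ likewise. From now on,
points are compared lexicographically. We may assume $c\neq0$, since replacing
$c=0$ by the first unit vector does not change the lex-optimal solution. Let
$\kappa$ be the last index with $c_\kappa\ne0$ and put
\[
w=(c^\top z,z_1,\dots,z_{\kappa-1},z_{\kappa+1},\dots,z_d).
\]
This is a linear change of coordinates. As $z_\kappa$ is determined by
$c^\top z$ and $z_{<\kappa}$, the vectors $w$ and $(c^\top z,z)$ are ordered
in the same way. We use the coordinates $w$ in all algorithms. The cost is
then $w_1$, and the lex-optimal solution is the smallest point of $X$.

\medskip
The network model is that of~\cite{TRN17}. Agent $i\in\{1,\dots,N\}$ knows $c$
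and $X_i$. In round $t\in\mathbb N$ it broadcasts one message and receives the
messages of its in-neighbors in a digraph $\mathcal G(t)$. The graph is
\emph{jointly strongly connected} if $\bigcup_{\tau\ge t}\mathcal G(\tau)$ is
strongly connected for every $t$. The agents are anonymous. They do not know
their index, $N$, $t$, or who receives their messages.

For the round bounds only, we say that the graph has \emph{propagation time}
$D\ge1$ if, for all $t,i,j$, there are agents $i=i_0,\dots,i_D=j$ such that
each $(i_\ell,i_{\ell+1})$ is a loop or an edge of $\mathcal G(t+\ell)$. For a
static graph one can take the diameter. The agents do not know $D$.

A cost equal to the largest of $N$ private costs fits~\eqref{eq:milp}, with
one more shared variable. A sum of private costs is out of reach in this
model~\cite{HT}: if an agent is duplicated and the two copies take turns in
transmitting, nobody notices.

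\section{Sweeping in Mixed Integer Linear Programming}\label{sec:sweep}
We first explain why bases and cutting planes in the shared variables do not
suffice for~\eqref{eq:milp}. We then introduce the sweep that replaces them.

\subsection{Bases and cutting planes}
\begin{example}[No small basis]
Minimize $z\in[0,N]$, where agent $i$ requires $z\le i-3/2$ or $z\ge i$. This
takes one private binary variable. The only feasible point is $N$. If agent
$i$ is removed, then $i-1$ becomes feasible. So the only basis consists of all
$N$ constraints, although $d=1$.
\end{example}

The next example is of the kind found in~\cite{CKS,BCDJ}.

\begin{example}[No finite sequence of cuts]
Minimize $z_3$ over the polytope $Q\subset[-3,3]^3$ given by
\[
z_3\ge 3z_1+3z_2,\quad z_3\ge2|z_1|-1,\quad z_3\ge2|z_2|-1.
\]
Agent $j\in\{1,2\}$ knows $Q$ and imposes $z_j=u_j$ for a private integer
$u_j$. The origin is the unique optimum. Let an agent add any linear
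inequality in $z$ that is implied by its local set and all earlier cuts. We
claim that, near the origin, the relaxation always equals the half-space
$z_3\ge3z_1+3z_2$, so that its value stays negative.

By induction and symmetry, it is enough to consider a cut of agent 1 that is
tight at the origin. It holds at $\lambda(0,1,3)$ for small $|\lambda|$, so it
reads $\alpha(z_3-3z_2)\ge\beta z_1$. The feasible points $(1,0,3)$,
$(-1,2,3)$ and $(0,0,1)$ force $\beta=3\alpha\ge0$, which proves the claim.
\end{example}

\subsection{Probes and frames}
A sweep over real points must be able to stand just after a point, or before
all points. Let $\K_0=\R$ and let $\K_k=\K_{k-1}(\eps_k)$ be the field of
rational functions, ordered so that $\eps_k$ is positive and smaller than
every positive element of $\K_{k-1}$. Put $\K=\K_d$. For $a,b\in\K_{k-1}$,
\begin{equation}\label{eq:eps}
-1/\eps_k<a,\qquad b<a\ \Longrightarrow\ b+\eps_k<a.
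\end{equation}
A \emph{probe} is a point $q\in\K^d$ in which each $q_k$ has one of the forms
$-1/\eps_k$, $b$ or $b+\eps_k$, with $b\in\K_{k-1}$. Real points are probes.

Sets such as $X_i$ and $X$ are read over $\K$ through their descriptions, and
we speak of \emph{real} points when we mean points of $\R^d$. Since
Fourier--Motzkin elimination works over every ordered field, we have the
following transfer property.
\begin{itemize}
\item[(T)] A set described as in Assumption~\ref{ass:lin} that has a point
over $\K$ also has a real point.
\end{itemize}

\begin{definition}[Frame]
A \emph{frame} $\sigma$ is a list of triples $(f_k,s_k,g_k)$, $k=1,\dots,d$.
Here $f_k$ is a real affine function of $w_{<k}$ or $-\infty$, $g_k$ is such a
function or $+\infty$, and $s_k\in\{0,1\}$. If $s_k=0$, we require
$f_k\ne-\infty$ and $g_k=+\infty$. The probe $p=p(\sigma)$ is defined by
\[
p_k=\begin{cases}-1/\eps_k&\text{if }f_k=-\infty,\\
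f_k(p_{<k})+s_k\eps_k&\text{otherwise.}\end{cases}
\]
The \emph{cells} of $\sigma$ are $U_0=\K^0$ and the sets $U_k$ of all
$w\in\K^k$ with $w_{<k}\in U_{k-1}$ and
\[
\begin{cases}w_k=f_k(w_{<k})&\text{if }s_k=0,\\
f_k(w_{<k})<w_k<g_k(w_{<k})&\text{if }s_k=1.\end{cases}
\]
\end{definition}

The coordinates of $p(\sigma)$ are real combinations of
$1/\eps_d,\dots,1/\eps_1,1,\eps_1,\dots,\eps_d$. Comparing them amounts to
comparing their coefficients in this order.

\begin{definition}[Valid frame]
A frame is \emph{valid} if
\begin{itemize}
\item[(V1)] $p\in U_d$, and
\item[(V2)] for every $k$, every $w\in X$ with $w_{<k}\in U_{k-1}$ satisfies
$w_k\ge f_k(w_{<k})$, strictly if $s_k=1$.
\end{itemize}
There is one more frame, $\bot$. Its probe $\infty$ exceeds all others, and it
is valid if $X$ is empty.
\end{definition}

The initial frame $\sigma_0$, with all triples equal to $(-\infty,1,+\infty)$,
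is valid. Note that validity does not refer to the way in which a frame was
obtained.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $\sigma\neq\bot$ be a valid frame with probe $p$.
\begin{itemize}
\item[i)] Every probe $q\in X$ satisfies $q\ge p$.
\item[ii)] Let $p\in X$. Then $X$ has real points, and the infimum of their
costs is $f_1$. A lex-optimal solution exists if and only if all $s_k$ are
zero, and then it is $p$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Suppose that $q_{<k}=p_{<k}$ and $q_k<p_k$. By (V1), $q_{<k}\in U_{k-1}$.
Since $q$ is a probe, \eqref{eq:eps} shows that $f_k\neq-\infty$ and that
$q_k\le f_k(q_{<k})$, strictly if $s_k=0$. This contradicts (V2).

ii) If all $s_k$ are zero, then $p$ is real and we apply i). Otherwise let $k$
be the first index with $s_k=1$. Then $p_{<k}$ is real and
$a:=f_k(p_{<k})\in\R\cup\{-\infty\}$. For every real $r>a$ we have $p_k<r$, so
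(T) gives a real $w\in X$ with $w_{<k}=p_{<k}$ and $w_k<r$. By i), a real
$v\in X$ has either $v_{<k}>p_{<k}$, or $v_{<k}=p_{<k}$ and $v_k>a$. In both
cases one of the points $w$ is smaller than $v$, so there is no lex-optimal
solution. The same two facts show that the infimum of the cost is $f_1$.
\end{proof}

Once $U_d$ is known to contain no feasible point, the routine
\textsc{Advance} moves the probe past it. Let $k$ be the largest index with
$s_k=0$ or $g_k\ne+\infty$. If there is none, the routine returns $\bot$.
Otherwise it replaces the $k$-th triple by
\[
(f_k,1,+\infty)\ \text{ if }s_k=0,\qquad (g_k,0,+\infty)\ \text{ if }s_k=1,
\]
and resets all later triples to $(-\infty,1,+\infty)$.

\begin{lemma}[Advance]\label{lem:advance}
If $\sigma\neq\bot$ is valid and $U_d\cap X=\emptyset$, then
$\textsc{Advance}(\sigma)$ is valid and has a larger probe.
\end{lemma}
\begin{proof}
Call $j$ \emph{clear} if no $w\in X$ has $w_{\le j}\in U_j$. The index $d$ is
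clear. If $s_j=1$ and $g_j=+\infty$, then by (V2) every $w\in X$ with
$w_{<j}\in U_{j-1}$ has $w_{\le j}\in U_j$. In this case, if $j$ is clear, so
is $j-1$. Hence, if the routine returns $\bot$, then $0$ is clear and $X$ is
empty. Otherwise the selected index $k$ is clear.

Let $w\in X$ with $w_{<k}\in U_{k-1}$. By (V2) and $w_{\le k}\notin U_k$, we
have $w_k>f_k(w_{<k})$ if $s_k=0$, and $w_k\ge g_k(w_{<k})$ if $s_k=1$. This
is (V2) for the new $k$-th triple. For earlier triples (V2) is unchanged, and
for later ones it is void. Condition (V1) holds because the earlier triples
are unchanged and the others have upper bound $+\infty$. Finally, $p_{<k}$ is
unchanged, while $p_k$ grows by $\eps_k$ or becomes $g_k(p_{<k})$, which is
larger by (V1).
\end{proof}

\subsection{Refining a frame}
When $p\notin X_i$, we shrink the cells until $U_d$ misses $X_i$. Only one
upper bound per coordinate may be kept. Of two candidates we keep the one that
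is smaller at the probe, and we shrink the preceding cell so that it is the
smaller one on that whole cell.

The routine $\textsc{Impose}(k,\varphi)$ takes a real linear inequality
$\varphi$ in $w_{\le k}$ that holds at $p_{\le k}$. For $k=0$ it does nothing.
To \emph{pass on} an inequality means to call $\textsc{Impose}(k-1,\cdot)$ on
it. If $\varphi$ does not involve $w_k$, it is passed on. Otherwise $\varphi$
compares $w_k$ with an affine function $h(w_{<k})$, and there are three cases.
\begin{itemize}
\item[a)] If $s_k=0$, pass on $\varphi$ with $f_k$ substituted for $w_k$.
\item[b)] If $s_k=1$ and $\varphi$ is $w_k>h$ or $w_k\ge h$, pass on
$f_k\ge h$.
\item[c)] Let $s_k=1$ and let $\varphi$ be $w_k<h$ or $w_k\le h$. If
$g_k=+\infty$, set $g_k:=h$. If $g_k(p_{<k})\le h(p_{<k})$, pass on
$g_k\le h$. In the remaining case, pass on $h\le g_k$ and then set $g_k:=h$.
\end{itemize}

The routine $\textsc{Refine}(\sigma,X_i)$ selects inequalities, bounded by
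hyperplanes in the description of $X_i$, that hold at $p$ and together exclude
$X_i$. The inequalities that fix the position of $p$ relative to all these
hyperplanes are always such a selection. It then calls
$\textsc{Impose}(d,\cdot)$ on them, one at a time.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\sigma\ne\bot$ be valid and $p\notin X_i$. Then \textsc{Refine} changes
only the functions $g_k$, and the new cells satisfy
\begin{equation}\label{eq:spec}
p\in U_d',\quad U_k'\subseteq U_k\text{ for all }k,\quad
U_d'\cap X_i=\emptyset.
\end{equation}
In particular, the new frame is valid.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $\textsc{Impose}(k,\varphi)$ keeps (V1), can
only shrink the cells, and makes $\varphi$ true on $U_k'$. For $k=0$, the
inequality is a true statement about constants. The step is immediate if
$\varphi$ does not involve $w_k$, and in case a). In the other cases we use
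that $h(p_{<k})\in\K_{k-1}$, while $p_k\notin\K_{k-1}$.

In case b), $p_k\ge h(p_{<k})$ and \eqref{eq:eps} give $f_k\ne-\infty$ and
$f_k(p_{<k})\ge h(p_{<k})$. So the recursive call is legitimate, and
afterwards $w_k>f_k\ge h$ on $U_k'$.

In case c), $p_k<h(p_{<k})$, so (V1) is kept. The inequality passed on, if
any, holds at $p_{<k}$. Afterwards the new function satisfies
$g_k'\le\min\{g_k,h\}$ on $U_{k-1}'$. Hence $U_k'\subseteq U_k$, and $w_k<h$
on $U_k'$. The cells beyond $k$ have the same bounds over a smaller base, so
they shrink too.

Since cells only shrink, all selected inequalities hold on the final $U_d'$.
This gives~\eqref{eq:spec}. Condition (V2) is inherited by smaller cells.
\end{proof}

For $p(\sigma)\notin X_i$ we define
\[
\textsc{Step}(\sigma,X_i):=\textsc{Advance}(\textsc{Refine}(\sigma,X_i)).
\]
A frame is \emph{reachable} if it arises from $\sigma_0$ by finitely many
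steps, with local sets taken in any order. By Lemmas~\ref{lem:advance}
and~\ref{lem:refine}, reachable frames are valid and every step increases the
probe.

\begin{example}
Let $X_1=\{w_2\ge1-w_1\}$ and $X_2=\{w_2\le w_1\}$. A step with $X_1$ sets
$(f_2,s_2)=(1-w_1,0)$. A step with $X_2$ passes on $1-w_1>w_1$, which sets
$g_1=1/2$, and then sets $s_2=1$. Another step with $X_2$ clears the rest of
the strip $w_1<1/2$ and moves the probe to $(1/2,-1/\eps_2)$. A last step with
$X_1$ reaches the optimum $(1/2,1/2)$.
\end{example}

The sweep cannot stall, because two bounds on $w_k$ are combined only to
produce a bound on an earlier coordinate.

\begin{lemma}[Finiteness]\label{lem:finite}
The reachable frames have at most $\Pi:=3^dn^{2^d-1}+1$ distinct probes. If
the $n$ hyperplanes have equations in $w$ with integer coefficients of
absolute value at most $2^L$, $L\ge1$, then every reachable frame can be
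written with $O(2^dL)$ bits.
\end{lemma}
\begin{proof}
Let $\mathcal H_d$ be the set of the given hyperplanes. For a set
$\mathcal H_k$ of hyperplanes in $\R^k$, let $\Phi_k$ be the set of affine
functions of $w_{<k}$ whose graphs belong to $\mathcal H_k$. Let
$\mathcal H_{k-1}$ consist of the members of $\mathcal H_k$ that do not
involve $w_k$, and of the hyperplanes $\{h=h'\}$ with $h,h'\in\Phi_k$ and
$h-h'$ nonconstant. Then $|\mathcal H_{k-1}|\le|\mathcal H_k|^2$, so
$|\Phi_k|\le n^{2^{d-k}}$.

Both routines preserve two properties: all finite $f_k$ and $g_k$ lie in
$\Phi_k$, and every nonconstant inequality given to $\textsc{Impose}(k,\cdot)$
has its boundary in $\mathcal H_k$. So $(f_k,s_k)$ takes at most
$2|\Phi_k|+1\le3n^{2^{d-k}}$ values. Multiplying over $k$ and counting
$\infty$ gives $\Pi$.

If $\mathcal H_k$ has integer coefficients bounded by $2^{L_k}$, eliminating
$w_k$ between two equations gives coefficients bounded by $2^{2L_k+1}$. We may
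therefore take $L_k+1=2^{d-k}(L+1)$. Since $\sum_k(k+1)2^{d-k}=O(2^d)$, the
last claim follows.
\end{proof}

\section{Distributed MILP}\label{sec:dist}
We now let all agents run the sweep at once. They need not agree on the order
of the steps, and an agent may abandon its own sweep for a more advanced one
at any time.

\subsection{Algorithm description}
Agent $i$ stores a frame $\sigma^{[i]}$ and broadcasts it in every round.
Among its own frame and those it receives, it keeps one with the largest
probe. Ties may be broken arbitrarily. If this probe lies outside $X_i$, the
agent performs one step. Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[ht]
\caption{\DiSweep\ (agent $i$)}\label{alg:main}
\begin{algorithmic}[0]
\State \textbf{State}
\State \quad a frame $\sigma^{[i]}$
\State \textbf{Initialization}
\State \quad $\sigma^{[i]}=\sigma_0$
\State \textbf{Evolution}
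\State \quad $\sigma^{[i]}=$ an own or received frame with largest probe
\State \quad \emph{if} $\sigma^{[i]}\neq\bot$ and
$p(\sigma^{[i]})\notin X_i$ \emph{then}
\State \qquad $\sigma^{[i]}=\textsc{Step}(\sigma^{[i]},X_i)$
\end{algorithmic}
\end{algorithm}

Every reachable frame other than $\bot$ has $g_d=+\infty$. It therefore
consists of at most $d(d+1)/2+d(d-1)/2=d^2$ real coefficients. Three bits per
triple record $s_k$ and which bounds are infinite, and an unused pattern
encodes $\bot$. Private variables enter only the local membership test and the
choice of inequalities in \textsc{Refine}. Deciding membership is a
feasibility problem in the private variables of one agent. For the
sets~\eqref{eq:source}, at most two inequalities are needed, and a step takes
$O(d^3)$ operations.

\subsection{Algorithm Analysis}
We proceed in three steps. Each probe becomes constant, the limits agree, and
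the common limit answers the problem. Let $p^{[i]}(t)$ be the probe of agent
$i$ at the start of round $t$.

\begin{lemma}[Local convergence]\label{lem:local}
All frames held by the agents are reachable. The sequence $p^{[i]}(t)$ is
nondecreasing and is eventually equal to a constant $\bar p^{[i]}$. Either
$\bar p^{[i]}=\infty$ or $\bar p^{[i]}\in X_i$.
\end{lemma}
\begin{proof}
A new frame is a copy of an existing one, possibly followed by a step. The
selection cannot decrease the probe, and a step increases it. By
Lemma~\ref{lem:finite} the sequence is eventually constant. From then on the
agent performs no step, which gives the last claim.
\end{proof}

\begin{lemma}[Consensus]\label{lem:consensus}
If the graph is jointly strongly connected, then $\bar p^{[i]}=\bar p^{[j]}$
for all $i,j$.
\end{lemma}
\begin{proof}
The edges that occur infinitely often form a strongly connected digraph. If
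$(i,j)$ is such an edge, then $p^{[j]}(t+1)\ge p^{[i]}(t)$ for infinitely many
$t$, so $\bar p^{[j]}\ge\bar p^{[i]}$. Following paths in both directions
gives equality.
\end{proof}

The main result of the paper follows.

\begin{theorem}[\DiSweep\ convergence]\label{thm:main}
Consider problem~\eqref{eq:milp}, or any family of local sets, under
Assumption~\ref{ass:lin}. Let the graph be jointly strongly connected. After
finitely many rounds of \DiSweep, all agents hold the same probe $\bar p$
forever, and the following holds.
\begin{itemize}
\item[i)] If a lex-optimal solution exists, it is $\bar p$.
\item[ii)] If the problem is infeasible, then $\bar p=\infty$.
\item[iii)] In the remaining case, $\bar p\in\K^d\setminus\R^d$, and the entry
$f_1\in\R\cup\{-\infty\}$ of every agent is the infimum of the cost.
\end{itemize}
States and messages consist of at most $d^2$ real numbers and $3d$ bits,
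whatever the number of agents and of private variables. If the graph has
propagation time $D$, at most $D(3^dn^{2^d-1}+1)$ rounds are needed.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:local} and~\ref{lem:consensus}, the agents eventually hold
valid frames with a common probe $\bar p$, which is $\infty$ or belongs to
$X$. In the first case $X$ is empty, by validity. In the second,
Lemma~\ref{lem:lower}~ii) applies. This proves i)--iii).

Let $P(t)=\max_ip^{[i]}(t)$. Suppose that $P(t)\ne\infty$ and that
$P(t)\notin X_j$ for some $j$. The frame that agent $j$ selects in round
$t+D-1$ has a probe of at least $P(t)$. In case of equality the agent performs
a step. Hence $P(t+D)>P(t)$. By Lemma~\ref{lem:finite}, after at most
$D(\Pi-1)$ rounds $P(t)$ is $\infty$ or lies in $X$. By
Lemma~\ref{lem:lower}~i), no valid frame has a larger probe. After $D$ more
rounds, every agent holds this probe.
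\end{proof}

For the sets~\eqref{eq:source}, $X$ is compact, so case i) applies whenever
the problem is feasible. This is the conclusion of the theorem
of~\cite{TRN17}.

Two kinds of side information would allow simpler methods. With unique labels,
the agents could elect a coordinator that polls them and enumerates all
$d$-tuples of hyperplanes. With rational data of known length, they could scan
all rational points up to some length, in a number of rounds exponential in
that length. \DiSweep\ uses neither, and its round bound depends on the data
only through $n$.

\section{Extensions}\label{sec:ext}

\subsection{Nonlinear constraints}
Linearity served only to transfer from $\K$ to $\R$, to refine a cell, and to
count probes. All three are possible for much larger classes of constraints.

Fix a collection of real functions that includes addition and multiplication.
A set is \emph{definable} if it is described by a formula built from these
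functions, real constants, inequalities, Boolean operations and quantifiers
over $\R$. The resulting structure is \emph{o-minimal} if every definable
subset of $\R$ is a finite union of points and intervals~\cite{vdD}. This is
the case for polynomials. It remains the case after adding $\exp$ and the
restrictions to compact boxes of all functions analytic near those
boxes~\cite{vdDM}.

Local sets described by such functions, with private continuous variables and
bounded integer variables, are therefore definable. They need not be convex,
connected or closed. A definable cost is handled by one more shared variable.

As~\cite{TRN17} assumes an LP solver, we assume that an agent can decide
statements of the above kind about the sets in its memory. For polynomial
constraints this takes finitely many arithmetic operations and comparisons, by
quantifier elimination. For other functions it is an assumption on the local
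solver.

\begin{theorem}[Nonconvex constraints]\label{thm:tame}
Let $X_1,\dots,X_N\subseteq\R^d$ be definable in one o-minimal structure, and
let the graph be jointly strongly connected. With the routine \textsc{Refine}
of the Appendix, \DiSweep\ converges in finitely many rounds, and statements
i)--iii) of Theorem~\ref{thm:main} hold. Each state and each message consists
of fewer than $2^{d+1}$ local sets and a finite string.

Suppose also that $X_i=\{w:(\theta_i,w)\in F\}$ for one definable set $F$ and
parameter vectors $\theta_i$. Then there is a constant $C$, depending only on
$F$, such that the string has at most $C$ bits, and at most $CDN^{2^d-1}$
rounds are needed on graphs with propagation time $D$.
\end{theorem}

The proof is in the Appendix. The second part covers mixed integer polynomial
programs with a fixed bound on the degree, on the size of each local problem
and on the range of the integer variables. The vectors $\theta_i$ are the
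coefficients.

\subsection{One constraint per message}
Under compactness the frames need not be transmitted. Let the sets $X_i$ be
closed, let all agents know a compact set $X_0$, and put
$X=\bigcap_{i=0}^NX_i$. All these sets are semilinear, or all are definable as
above. Let $\Pi$ bound the number of probes of reachable frames, including
$\infty$, with $X_0$ counted as a local set.

A probe $p\in X_0$ is bounded by real numbers, so it is infinitely close to a
unique real point $\st(p)$. For each of the closed sets $X_i$,
\begin{equation}\label{eq:st}
\st(p)\notin X_i\ \Longrightarrow\ p\notin X_i.
\end{equation}
Indeed, some real open box around $\st(p)$ misses $X_i$. By (T) it also misses
$X_i$ over $\K$, and it contains $p$.

To \emph{settle} a frame means to apply steps with $X_0$ until the frame is
$\bot$ or its probe is in $X_0$. A \emph{ticket} is a pair $(\tau,v)$ of a
counter and a real point. Tickets are ordered lexicographically, and the frame
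$\bot$ has a ticket $\bot$ that exceeds all others. An \emph{objection} to
$(\tau,v)$ is a local set that does not contain $v$.

Each agent starts by settling $\sigma_0$ and taking the ticket $(0,\st(p))$.
In every round it broadcasts its ticket and its objection, if it has one, and
then acts as follows.
\begin{enumerate}
\item It adopts the largest own or received ticket. If its ticket changes, it
discards its frame and its objection. With the ticket $\bot$ it does nothing
more.
\item If it has no objection, it copies one received with the same ticket.
Failing that, it takes $X_i$ if $v\notin X_i$.
\item If it has both a frame and an objection, it performs a step with the
objection and settles the result. It then takes the ticket $(\tau+1,\st(p))$,
or $\bot$, and discards the objection.
\end{enumerate}

\begin{theorem}[Short messages]\label{thm:short}
On every jointly strongly connected graph, after finitely many rounds all
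agents hold the same ticket forever. It is $\bot$ if $X$ is empty, and
otherwise its point is the lex-optimal solution. With propagation time $D$,
this takes at most $4D\Pi$ rounds.
\end{theorem}
\begin{proof}
By~\eqref{eq:st} all steps are legitimate, so all frames are reachable. A
frame held with counter $\tau$ has undergone at least $\tau$ steps. Hence the
counter takes at most $\Pi-1$ values, and there are finitely many tickets.
Tickets never decrease, so as in Lemma~\ref{lem:consensus} the agents agree on
a final one. If it is $\bot$, then $X$ is empty.

Otherwise call it $(\tau,v)$. An agent that created it still holds a frame,
with a probe $p\in X_0$ such that $v=\st(p)$. By~\eqref{eq:st}, $v\in X_0$. If
$v\notin X_j$, then agent $j$ acquires an objection. Objections then spread to
all agents, and the creator changes its ticket, a contradiction. So $v\in X$,
and $v\ge p$ by Lemma~\ref{lem:lower}~i). If $k$ were the first index with
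$s_k=1$, we would have $v_{<k}=p_{<k}$ and $v_k=p_k-\eps_k<p_k$. So all $s_k$
are zero, and $v=p$ is lex-optimal by Lemma~\ref{lem:lower}~ii).

For the bound, consider $4D$ rounds in which the largest counter does not grow
and $\bot$ does not appear. After $D$ of them all agents have this counter, so
no further ticket is created. After $2D$ they all hold the same ticket. If its
point were outside $X$, its creator would receive an objection within $D+1$
more rounds and raise the counter. So the point is in $X$ and the ticket is
final. Thus, within $4D(\Pi-1)$ rounds, either the agents have converged or
$\bot$ has appeared, and $\bot$ spreads in $D$ rounds.
\end{proof}

For the problem of~\cite{TRN17}, take
$X_0=[-M,M]^d\cap(\Z^{d_Z}\times\R^{d_R})$ and $X_i=\{a_i^\top z\le b_i\}$. A
message then has $2d+1$ real numbers and a counter smaller than $\Pi$.

\section{Lower Bounds}\label{sec:limits}
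We show that three features of our results cannot be removed.

First, Theorem~\ref{thm:tame} covers analytic constraints on a box, but it has
no analogue for smooth ones. Given a binary sequence $r=(r_1,r_2,\dots)$, let
$\iota(r)=\sum_j2r_j3^{-j}$. Let $r^{(i)}$ be the subsequence with indices
congruent to $i$ modulo $N$, and put
\[
X_i=\{\iota(\rho):\rho^{(i)}=r^{(i)}\}\subset[0,1].
\]
This set is compact, so it equals $\{\phi_i\le0\}$ for a nonnegative
$C^\infty$ function $\phi_i$. We identify $X_i$ with $r^{(i)}$.

\begin{proposition}[Smooth constraints]
Suppose that the estimate of an agent is a Borel function of a finite string
and of at most $N-1$ local sets. Then, for almost every $r$, no agent ever
outputs the optimal solution.
\end{proposition}
\begin{proof}
The only feasible point is $\iota(r)$. Let the digits be independent and
uniform. Given all but one of the $r^{(i)}$, the distribution of $\iota(r)$
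has no atoms. So, for a fixed string and a fixed list of at most $N-1$ agents,
the estimate equals $\iota(r)$ with probability zero. There are countably many
strings and lists.
\end{proof}

Second, a message must be long enough to name any solution, so one constraint
alone is not enough in Theorem~\ref{thm:short}. For $d\ge2$, consider
minimizing $\sum_kz_k$ over $[0,B]^d$, where each agent holds one of the $dB$
constraints $z_k\ge b$, $b\in\{1,\dots,B\}$.

\begin{proposition}[Message length]
A deterministic algorithm that solves these problems on all jointly strongly
connected graphs uses at least $B^d$ distinct messages. This holds even with
unlimited memory and a common clock.
\end{proposition}
\begin{proof}
For each $b\in\{1,\dots,B\}^d$, run the algorithm on a directed cycle of $d$
agents, where agent $k$ holds $z_k\ge b_k$. The estimates converge to $b$.
With fewer than $B^d$ messages, in every round there are two runs in which
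agent 1 sends the same message. Some pair of runs does so in infinitely many
rounds. Put their two cycles side by side and, in those rounds, exchange the
heads of the two edges that leave the agents numbered 1. This merges the
cycles into one, so the graph is jointly strongly connected. Every agent
receives the same messages as before. Hence the two groups converge to
different points, a contradiction.
\end{proof}

Third, the number of rounds must grow polynomially with $N$, even when $d$ and
$D$ are constant.

\begin{proposition}[Rounds]
Let $N\ge4$ be even. On a static graph of diameter 3, there is a family of
problems~\eqref{eq:milp}, with $d=1$ and one private binary variable per
agent, for which every deterministic algorithm with $\ell$-bit messages needs
at least $(N-2)/(4\ell)$ rounds in the worst case.
\end{proposition}
\begin{proof}
Take two stars with $m=N/2$ agents each and join their centers, with all edges
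in both directions. Minimize $z\in\{1,\dots,m+1\}$. Given
$S_1,S_2\subseteq\{1,\dots,m\}$, agent $j$ of star $a$ imposes $z\ne j$ if
$j\notin S_a$, and nothing otherwise. The optimum is $m+1$ exactly when
$S_1\cap S_2=\emptyset$. An algorithm that takes $T$ rounds thus decides set
disjointness with $2\ell T+1$ bits of two-party communication. At least $m$
bits are necessary~\cite{KN}.
\end{proof}

\section{Conclusion}\label{sec:concl}
Finite-time agreement on a global optimum, in an anonymous and jointly
strongly connected network, requires neither convexity nor a small basis. A
sweep that remembers a single cell solves MILPs with private variables using
$d^2$ numbers per agent, and it extends to all constraints definable in an
o-minimal structure. Two questions remain open. One is whether the exponent
$2^d-1$ in the round bound can be made polynomial in $d$. The other is whether
polynomially many stored constraints suffice in the nonlinear case.

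\appendix[Refinement for Definable Sets]
We prove Theorem~\ref{thm:tame}. For $Y\subseteq\R^{m+1}$ and $w\in\R^m$,
write $Y_w=\{t:(w,t)\in Y\}$. We use two standard facts.

The first is \emph{uniform finiteness}~\cite[Ch.~3]{vdD}: if $Y$ is definable
in an o-minimal structure, then the number of boundary points of $Y_w$ has a
finite bound $\nu(Y)$ that does not depend on $w$.

The second follows from the compactness theorem of first-order logic. There is
a chain $\R=\K_0\subset\K_1\subset\dots\subset\K_d=\K$ of elementary
extensions, in which $\K_k$ has a positive element $\eps_k$ smaller than every
positive element of $\K_{k-1}$. Here \emph{elementary} means that a formula
with parameters in $\K_k$ has the same truth value in $\K_k$ and in $\K$.

We use these fields in Section~\ref{sec:sweep}, and let $f_k$ and $g_k$ be
real-valued definable functions, or infinite as before. Then \eqref{eq:eps}
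holds, (T) holds for definable sets, and definable functions map points over
$\K_{k-1}$ into $\K_{k-1}$. The proofs of Lemmas~\ref{lem:lower}
and~\ref{lem:advance} use nothing else. It remains to replace
Lemmas~\ref{lem:refine} and~\ref{lem:finite}.

\emph{The routine.}
For definable $Y\subseteq\R^k$ and $j\le\nu(Y)$, let $\beta_{Y,j}(w)$ be the
$j$-th smallest boundary point of $Y_w$, or $0$ if there are fewer than $j$.
This is a definable function. The routine $\textsc{Impose}(k,Y)$ now takes a
definable set with $p_{\le k}\in Y$. It does nothing for $k=0$. If $s_k=0$, it
passes on
\begin{equation}\label{eq:A}
\{w:f_k(w)\in Y_w\}.
\end{equation}
If $s_k=1$, let $h=\beta_{Y,j}$, where the $j$-th boundary point of
$Y_{p_{<k}}$ is the first one above $p_k$. Let $h=+\infty$ if there is none.
The routine passes on
\begin{equation}\label{eq:B}
\{w: t\in Y_w\text{ whenever }f_k(w)<t<h(w)\}.
\end{equation}
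Next, name the two functions $g_k$ and $h$ as $h_1$ and $h_2$, in such a way
that $h_1(p_{<k})\le h_2(p_{<k})$. If $h_2\ne+\infty$, the routine also passes
on
\begin{equation}\label{eq:C}
\{w:h_1(w)\le h_2(w)\}.
\end{equation}
In either case it then sets $g_k:=h_1$. The routine
$\textsc{Refine}(\sigma,X_i)$ is $\textsc{Impose}(d,\R^d\setminus X_i)$.

\emph{Correctness.}
We check that each set passed on contains $p_{<k}$. This is clear
for~\eqref{eq:A} and~\eqref{eq:C}. For~\eqref{eq:B}, note that every boundary
point of $Y_{p_{<k}}$ is one of the values $\beta_{Y,j}(p_{<k})$, and so lies
in $\K_{k-1}$. By~\eqref{eq:eps}, none lies in $(f_k(p_{<k}),p_k]$. Hence the
open interval from $f_k(p_{<k})$ to $h(p_{<k})$ contains the point $p_k$ of
$Y_{p_{<k}}$ and no boundary point. Over $\R$, an open interval that meets a
fiber $Y_w$ and avoids its boundary lies inside that fiber. This is a
first-order statement, so it holds over $\K$, as required.

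Now argue by induction on $k$, as in Lemma~\ref{lem:refine}. After the
recursive calls, $U_{k-1}'$ is contained in $U_{k-1}$ and in all sets passed
on, and it contains $p_{<k}$. If $s_k=0$, this gives
$U_k'\subseteq U_k\cap Y$. If $s_k=1$, then $g_k'\le\min\{g_k,h\}$ on
$U_{k-1}'$, and~\eqref{eq:B} gives the same inclusion. Also
$p_k<g_k'(p_{<k})$, so (V1) is kept. This proves~\eqref{eq:spec}.

\emph{Size of a frame.}
Let $\mathcal Y_d=\{\R^d\setminus X_i:i\le N\}$. Given $\mathcal Y_k$, let
$\Phi_k$ consist of the functions $\beta_{Y,j}$ with $Y\in\mathcal Y_k$ and
$j\le\nu(Y)$. Let $\mathcal Y_{k-1}$ consist of all sets
\eqref{eq:A}--\eqref{eq:C} in which $Y\in\mathcal Y_k$, all finite functions
belong to $\Phi_k$, and $h$ is $+\infty$ or a boundary function of $Y$ itself.
All these families are finite. By induction on the steps,
$\textsc{Impose}(k,\cdot)$ is called only on members of $\mathcal Y_k$, and
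all finite $f_k$ and $g_k$ belong to $\Phi_k$. So there are finitely many
reachable frames, and the proofs of Section~\ref{sec:dist} apply, with
$\Pi=1+\prod_k(2|\Phi_k|+1)$.

A member of $\mathcal Y_{k-1}$ is specified by at most two members of
$\mathcal Y_k$, its form, and at most two indices $j$. A member of $\Phi_k$ is
therefore specified by a labeled binary tree with at most $2^{d-k}$ leaves,
and by a local set at each leaf. A frame involves at most
$2\sum_k2^{d-k}<2^{d+1}$ local sets, and its trees form a finite string.

Suppose now that all $X_i$ come from one set $F$. For a fixed labeled tree,
the resulting set is definable jointly in $w$ and in the parameters $\theta_i$
at the leaves. By uniform finiteness, $\nu(Y)$ can be chosen to depend only on
the tree and on $F$. By downward induction on $k$, all trees then come from a
finite list that depends only on $F$. So the string has bounded length, and
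$|\Phi_k|\le C_0N^{2^{d-k}}$ for a constant $C_0$ that depends only on $F$.
This gives $\Pi\le CN^{2^d-1}$.

\emph{Local computation.}
The agents need not construct $\K$. Let a subset of $\K$ be defined with
parameters in $\K_{k-1}$. Its finitely many boundary points lie in $\K_{k-1}$.
So it contains $\eps_k$ if and only if it contains all sufficiently small
positive numbers, which is a statement over $\K_{k-1}$. Applying this for
$k=d,\dots,1$ turns every test on probes into a statement over $\R$ about the
sets in memory. \hfill$\square$

\end{document}
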